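# Blurred but Tractable: Optimal Abstention Against Strategic Agents in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal who may abstain from classifying strategic agents faces a nonconvex problem over all measurable abstention rules. We show that this problem has a polynomial-time approximation scheme when features are Gaussian, measurements are noisy and manipulation costs are quadratic. For any classifier and any dependence of the label on the $d$ features, our algorithm learns a rule within $\varepsilon$ of the unrestricted Stackelberg optimum in time $C_\varepsilon d^{\tilde O(1/\varepsilon^2)}$. The exponent is optimal up to a logarithm among statistical query algorithms. For linear classifiers it falls to $\mathrm{polylog}(1/\varepsilon)$ once manipulation is costly relative to the noise. In both regimes $C_\varepsilon d^{O(\log(1/\varepsilon))}$ samples suffice, so cheap manipulation opens a gap between statistical and computational complexity. The proofs rest on a dimension-free stability theorem for best responses and on a reduction to a game with boundedly many features.

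## 1 Introduction

Spam filters, malware detectors and screening tests judge people who have read the rules and can alter what is measured. These systems use many features, measure them imperfectly, and can often refer a case to a human instead of deciding it. Against truthful agents, the best referral policy is Chow's rule [5], which treats each observation separately. Against strategic agents, accepting one observation changes the behavior of everyone who can reach it, and the pointwise argument fails.

Hardt et al. [13] asked for efficient learners that compete with the best of *all* decision rules in this Stackelberg game. They obtained them for separable costs and minima of a few such costs, and proved NP-hardness for general metrics. For Euclidean costs in many dimensions, later guarantees concern restricted classes, such as linear [21] or geometrically definable [10] classifiers. Nonlinear rules are trained by approximate methods [12], and with general costs even a local optimum is PLS-hard to find [2]. Structural results under noisy observation are known for one feature [4] or finitely many behaviors [19].

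Alkarmi, Huang and Liu [1] brought abstention into this game; see [14] for a sequential version. They solved a one-dimensional example with threshold rules and proposed two extensions: multi-dimensional Gaussian features, and noisy features. We treat both together, with no restriction on the classifier, the labels or the abstention rule. Our main findings are these.

1. **The unrestricted optimum is learnable in polynomial time** for every fixed accuracy (Theorem 3.1). We know of no earlier guarantee of this kind for Euclidean costs in high dimension.
2. **The price of manipulation governs the exponent.** Let $\gamma$ be the price and $\sigma$ the noise level. For a linear classifier, the exponent is $O(\log^4(1/\varepsilon))$ when $\gamma\sigma^2$ exceeds an absolute constant. When $\gamma\sigma^2<0.12$, it is $\tilde\Theta(\varepsilon^{-2})$ in the worst case for statistical query algorithms (Theorems 4.1 and 4.2).
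3. **This obstacle is computational.** In both regimes, $C_\varepsilon d^{O(\log(1/\varepsilon))}$ samples suffice (Proposition 4.3).

Several tools come from Gaussian analysis. Lemma 3.4 is a variant of the regularity lemma of De and Servedio [7]; see also Jones [15]. The idea of exchanging regular polynomials for explicit ones with the same statistics is due to De, Mossel and Neeman [6]. Passing from noise sensitivity to low-degree approximation follows [16, 9], and the lower bound uses the method of [8]. These tools control averages. A best response is instead the global maximizer of a nonconcave function, and it can jump. Controlling it is the new part of the argument (Theorems 3.2 and 3.5).

Section 2 sets up the game and Section 3 gives the algorithm. Section 4 compares costly and cheap manipulation, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Problem Formulation

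An agent has true features $x\in\mathbb R^d$, $d\ge2$, and a label $y\in\{0,1\}$, drawn from an unknown distribution $\mathcal D$. If it presents $z$, the principal measures $z_i+\sigma_i\xi_i$, where $\xi$ is an independent standard Gaussian vector. We record the measurement in the rescaled form
$$v_i=\rho_i(z_i+\sigma_i\xi_i),\qquad \rho_i=(1+\sigma_i^2)^{-1/2}.$$

The principal holds a measurable classifier $f:\mathbb R^d\to\{0,1\}$ and commits to a measurable rule $r:\mathbb R^d\to[0,1]$. It announces $f(v)$ with probability $r(v)$ and otherwise abstains. Announcing $j$ costs $l(j,y)\in[0,1]$, and abstaining costs $c\in[0,1]$. Before the noise is drawn, the agent chooses $z$ to maximize
$$\mathbb E[f(v)r(v)]-\|z-x\|_\Gamma^2,\qquad \|h\|_\Gamma^2=\sum_i\gamma_ih_i^2,\qquad \Gamma=\mathrm{diag}(\gamma_i).$$
Let $L(r)$ be the principal's expected loss, and let $L^*=\inf_rL(r)$.

**Assumption 2.1.** For some $\Lambda\ge1$, all $\sigma_i$ and $\gamma_i$ lie in $[1/\Lambda,\Lambda]$, and $x$ has a density $\pi\le\Lambda$ with respect to the standard Gaussian measure $\mu$.

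After an affine change of coordinates, this covers any known Gaussian feature distribution with covariance eigenvalues bounded above and below, together with isotropic noise and the cost $\gamma\|z-x\|^2$ of [1].

The principal knows $\sigma_i,\gamma_i,l,c$ and can evaluate $f$. It receives independent samples $(v,y)$ from agents who did not manipulate. It can collect these by abstaining on everyone for a while. Running time counts real arithmetic operations, Gaussian draws and evaluations of $f$.

**Notation.** The constants in $C$ and $O(\cdot)$ depend only on $\Lambda$, while $C_\varepsilon$ may also depend on $\varepsilon$. Inner products and norms of functions are taken under $\mu$. We write $\mathrm{He}_\nu$ for the monic Hermite polynomials, $G^{=s}$ for the degree-$s$ Hermite component of $G$, and $\Pi_k$ for projection onto degree at most $k$. For $R=\mathrm{diag}(\rho_i)$, put
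$$U_RG(z)=\mathbb E\,G\big(Rz+(I-R^2)^{1/2}\xi\big).$$
This operator is self-adjoint, and $U_R\mathrm{He}_\nu=\rho^\nu\mathrm{He}_\nu$. A scalar subscript stands for a multiple of the identity.

A *policy* is a pair $A=(A_0,A_1)$ of $[0,1]$-valued functions. The rule $r$ gives the policy $A_j=f_jr$, where $f_1=f$ and $f_0=1-f$. Put $q_j=U_RA_j$ and
$$u(x)=\max_h\big\{q_1(x+h)-\|h\|_\Gamma^2\big\}.$$
Let $h(x)$ be a measurable maximizer. It satisfies $\|h(x)\|_\Gamma\le1$. Agent $x$ receives decision $j$ with probability $a_j(x)=q_j(x+h(x))$, so
$$L(A)=c+\sum_{j=0}^1\langle w_j,a_j\rangle,\qquad w_j(x)=\pi(x)\big(\mathbb E[l(j,y)\mid x]-c\big),\qquad |w_j|\le\Lambda. \tag{1}$$
From now on $x\sim\mu$, since the density is absorbed in $w_j$.

## 3 Optimal Abstention for a Fixed Classifier

**Theorem 3.1.** *Let Assumption 2.1 hold and let $\varepsilon\in(0,1/2)$. There is an algorithm that runs in time $C_\varepsilon d^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ and, with probability at least $0.9$, returns a rule with $L(r)\le L^*+\varepsilon$. The rule has the form*
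$$r(v)=\frac1N\sum_{i=1}^N\mathbf 1\{\varphi_{f(v),i}(v)>0\},$$
*where $N=O(\varepsilon^{-4})$ and the $\varphi_{j,i}$ are polynomials of degree $O(\log(1/\varepsilon))$.*

### 3.1 Agent's Best Response

Let $g$ be an independent copy of $x$, and put $x_\theta=x\cos\theta+g\sin\theta$.

**Theorem 3.2.** *Every policy has the following properties.*

*(a) Let $h'$ be a random vector, jointly distributed with $x$, such that $\|h'\|\le2\sqrt\Lambda$. Let $\Delta=u(x)-q_1(x+h')+\|h'\|_\Gamma^2$ be its regret. Then $\mathbb E\|h'-h(x)\|\le C\sqrt{\mathbb E\Delta}$.*

*(b) For $\theta\ge0$ and $j\in\{0,1\}$, we have $\mathbb E|a_j(x_\theta)-a_j(x)|\le C\theta$.*

Thus no policy, in any dimension, leaves many agents nearly indifferent between distant responses. If one did, a small random rotation of the population would raise its average utility, because each such agent would take whichever response the rotation favored. But the rotation preserves the population. Taking $\Delta=0$ also shows that tie-breaking does not affect the loss.

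### 3.2 Principal's Expected Loss

Put
$$\sigma=\min_i\sigma_i,\qquad\tau=\sigma/\sqrt2,\qquad\kappa=(1+\tau^2)^{-1/2},\qquad\lambda=\max_i\rho_i/\kappa.$$
Then $\lambda\le1-1/C$. We compare policies in the weak norm $\|G\|_*=\|U_\lambda G\|_2$.

Fix $\delta\in(0,1/4]$. Let $k=\lceil\delta^{-1}\log(1/\delta)\rceil$, and choose $k_0=O(\log(1/\delta))$ with $\lambda^{k_0}\le\delta$. Write
$$U=U_{e^{-\delta}},\qquad T=\Pi_kU,\qquad S=\Pi_{k_0}U_\lambda.$$
Comparing Hermite multipliers gives
$$\|UG-TG\|_2\le\delta\|G\|_2,\qquad\|UG-G\|_*\le C\delta\|G\|_2,\qquad\|G\|_*\le\|SG\|_2+\delta\|G\|_2. \tag{2}$$

**Corollary 3.3.**

*(a) $|L(A)-L(A')|\le C\big(\sum_j\|A_j-A_j'\|_*\big)^{1/2}$ for all policies $A,A'$.*

*(b) Rounding each $\rho_i$ down and each $\gamma_i$ up to a multiple of $\delta$ changes the loss of every policy by $O(\sqrt\delta)$.*

*(c) $\langle w_j,a_j\rangle=\langle Uw_j,a_j\rangle+O(\sqrt\delta)$ for every policy.*

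By (b), we may analyze the rounded game, keeping $\tau,\kappa,\lambda$ unchanged. Theorem 3.2 and Corollary 3.3 still apply, since their proofs use only $\rho_i\le\lambda\kappa$ and $1/\Lambda\le\gamma_i\le2\Lambda$. The coordinates now fall into $O(\delta^{-2})$ *blocks*, and the coordinates of block $b$ share the parameters $\rho_b,\gamma_b$.

### 3.3 Reduction to Boundedly Many Features

The *type* of $\mathrm{He}_\nu$ is the vector $\alpha$ with $\alpha_b=\sum_{i\in b}\nu_i$. Its degree is $|\alpha|=\sum_b\alpha_b$. A polynomial is *typed* if all its Hermite terms have the same type.

The Wick product is the bilinear operation defined by $\mathrm{He}_\nu\diamond\mathrm{He}_{\nu'}=\mathrm{He}_{\nu+\nu'}$. It adds types. For typed factors of total degree at most $k$, it satisfies $\|p'\diamond p''\|_2\le2^k\|p'\|_2\|p''\|_2$.

A typed polynomial $p$ is *$\beta$-regular* if $|\langle p,p'\diamond p''\rangle|\le\beta$ for all typed $p',p''$ of unit norm and positive degree. Typed polynomials of degree one are $0$-regular.

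A *system* $P=(p_1,\dots,p_n)$ is an orthonormal list of typed polynomials with degrees in $[1,k]$. Let $\alpha_i$ be the type of $p_i$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ spanned by those $\mathrm{He}_\nu$ with $\sum_i\nu_i|\alpha_i|\le k$. For $F=\sum_\nu c_\nu\mathrm{He}_\nu\in\mathcal P$, define a polynomial on $\mathbb R^d$ by
$$F^\diamond=\sum_\nu c_\nu\,p_1^{\diamond\nu_1}\diamond\cdots\diamond p_n^{\diamond\nu_n}.$$

**Lemma 3.4.** *Let $\beta(\cdot)$ be positive, nonincreasing and computable. Suppose we are given a system of size $m$ and at most three polynomials of degree at most $k$ and norm at most $2\Lambda$. The system can be extended to some size $n$ so that the new members are $\beta(n)$-regular and each given polynomial is within $\delta$ of some $F^\diamond$ in $L^2$.*

*The size $n$ has a computable bound depending only on $m,\beta,\delta,\Lambda$. The running time is such a bound times $d^{O(k')}$, where $k'$ is the largest degree in the input.*

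We now treat the members of a system as the features of an $n$-dimensional game, with parameters
$$\bar\rho_i=\prod_b\rho_b^{\alpha_{ib}},\qquad\frac1{\bar\gamma_i}=\sum_b\frac{\alpha_{ib}}{\gamma_b}. \tag{3}$$
A feature of higher degree is therefore both noisier and cheaper to manipulate.

Given $F_0,F_1\in\mathcal P$, put $\bar q_j=U_{\bar R}F_j$. For $t\in\mathbb R^n$, let $\bar h(t)$ be any measurable choice that maximizes $\bar q_1(t+\bar h)-\|\bar h\|_{\bar\Gamma}^2$ to within $\delta$ over $\|\bar h\|_{\bar\Gamma}^2\le2$. Let $\bar a_j(t)$ be $\bar q_j(t+\bar h(t))$ clipped to $[0,1]$. These objects depend on the system only through its types.

**Theorem 3.5.** *There is a computable nonincreasing function $\beta_0(n)\in(0,1]$, depending only on $\delta$ and $\Lambda$, with the following property. For every system of $n$ polynomials that are $\beta_0(n)$-regular, $x$ can be coupled with a standard Gaussian $t\in\mathbb R^n$ so that:*

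*(a) $\|F^\diamond(x)-F(t)\|_2\le\delta\|F\|_2$ for all $F\in\mathcal P$.*

*(b) If $\|F_j\|_2\le2$ and a policy $A$ has $\|A_j-F_j^\diamond\|_*\le\delta'$ for $j=0,1$, where $\delta'\ge\delta$, then $\mathbb E|a_j(x)-\bar a_j(t)|\le C\sqrt{\delta'}$.*

The constant $C$ in (b) does not depend on $n$, $k$ or $d$.

### 3.4 The Algorithm

A competing rule may use features that appear in neither the labels nor the classifier. Theorem 3.5 says that only their types matter, so we can manufacture substitutes.

Put $Q(n)=\lceil4^k/\beta_0(n)^2\rceil$ and $\beta_1(n)=(nQ(n))^{-1/2}\le\beta_0(n)$. Given a system of size $m$, call a list of further types $\alpha_{m+1},\dots,\alpha_n$, with degrees in $[1,k]$, *admissible* if:

- for each block, the number of degree-one types in that block among $\alpha_1,\dots,\alpha_n$ is at most the size of the block; and
- every new type of degree at least two uses only blocks with at least $nQ(n)$ coordinates.

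**Lemma 3.6.** *(a) If a system has an extension to size $n$ whose new members are $\beta_1(n)$-regular, then their types form an admissible list.*

*(b) Every admissible list is realized by an explicit extension whose new members are $\beta_0(n)$-regular.*

We must also turn polynomials into a rule compatible with $f$. Write
$$\mathrm{ex}(Y;Z)=\|Y_-\|_2+\|(Y-Z)_+\|_2$$
for the amount by which $Y$ leaves the interval $[0,Z]$.

**Lemma 3.7.** *Suppose $\mathrm{ex}(Y;Uf_j)=O(\delta)$, and let $N=\lceil\delta^{-2}\rceil$. From $SY$ one can compute, with probability $0.99$ and in time $\mathrm{poly}(d^{k_0}/\delta)$, polynomials $\varphi_1,\dots,\varphi_N$ of degree at most $k_0$ such that*
$$\Big\|\frac{f_j}N\sum_i\mathbf 1\{\varphi_i>0\}-Y\Big\|_*=O(\delta).$$

Set $\delta=\varepsilon^2$. Let $M(m)\ge m$ be a nondecreasing bound on the size produced by Lemma 3.4 with the function $\beta_1$. The algorithm has four steps.

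1. Estimate $Tw_0$, $Tw_1$ and $Tf$ to within $\delta$ in $L^2$.
2. Apply Lemma 3.4 to these estimates, starting from the empty system and using the function $m\mapsto\beta_0(M(m))$. Call the resulting system $P$, its size $m$, and the three approximants $G_0^\diamond,G_1^\diamond,G_f^\diamond$.
3. Enumerate the admissible lists with $n\le M(m)$. For each, enumerate the pairs $F=(F_0,F_1)$ from a $\delta$-net of the ball of radius $2$ in $\mathcal P$. Estimate to within $\delta$ the quantities
$$V(F)=\mathrm{ex}(F_1;G_f)+\mathrm{ex}(F_0;1-G_f),\qquad\bar L(F)=c+\sum_j\mathbb E[G_j(t)\bar a_j(t)].$$
Among the candidates whose estimated $V$ is at most $C_1\delta$, keep one with the least estimated $\bar L$. Here $C_1$ is a large constant depending on $\Lambda$.
4. Extend $P$ by Lemma 3.6(b), apply Lemma 3.7 to $Y=F_j^\diamond$ for $j=0,1$, and return the resulting rule.

*Proof of Theorem 3.1.* We first bound the running time. Let $H_\nu$ be the normalized Hermite polynomials. For $|\nu|\le k$, the statistic $\rho^{-\nu}(l(j,y)-c)H_\nu(v)$, computed with the unrounded $\rho_i$, has mean $\langle w_j,H_\nu\rangle$ and second moment at most $C^k$. The coefficients of $f$ can be estimated by evaluating $f$ at Gaussian points. There are at most $(d+1)^k$ coefficients, so Step 1 succeeds with probability $0.99$ in time $d^{O(k)}$.

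Steps 2 and 4 take time $C_\varepsilon d^{O(k)}$. Step 3 takes place in dimension at most $C_\varepsilon$. It succeeds with probability $0.99$ in time $C_\varepsilon$, by sampling $t$ and searching a grid for $\bar h(t)$.

For correctness, consider any extension of $P$ to a size $n\le M(m)$ whose new members are $\beta_0(n)$-regular. The old members are also $\beta_0(n)$-regular, by Step 2, so Theorem 3.5 applies. Part (a) shows that $G_0,G_1,G_f$ have norm $O(1)$. Together with (2), it gives
$$\|G_j(t)-Uw_j(x)\|_2=O(\delta),\qquad\|G_f(t)-Uf(x)\|_2=O(\delta). \tag{4}$$
Hence every pair $F$ from the net satisfies
$$V(F)=\sum_j\mathrm{ex}(F_j^\diamond;Uf_j)+O(\delta). \tag{5}$$
Combining (1), Corollary 3.3(c), Theorem 3.5(b), the bound $|Uw_j|\le\Lambda$ and (4), we also get
$$\max_j\|A_j-F_j^\diamond\|_*=O(\delta)\quad\Longrightarrow\quad L(A)=\bar L(F)+O(\varepsilon). \tag{6}$$

Now let $r^*$ be any rule, with policy $A^*$. Extend $P$ by applying Lemma 3.4 to $TA_0^*$ and $TA_1^*$ with the function $\beta_1$. The extension has size at most $M(m)$, and its new types are admissible by Lemma 3.6(a). By Theorem 3.5(a) and (2), the net contains a pair $F^*$ with
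$$\|(F_j^*)^\diamond-UA_j^*\|_2=O(\delta).$$
Since $0\le UA_j^*\le Uf_j$, equation (5) shows that $F^*$ passes the test in Step 3 when $C_1$ is large enough. By (2) and (6), $\bar L(F^*)\le L(r^*)+O(\varepsilon)$.

The selected candidate $F$ therefore has $V(F)=O(\delta)$ and $\bar L(F)\le L^*+O(\varepsilon)$. Apply (5) to the extension built in Step 4. It verifies the hypothesis of Lemma 3.7, so the returned policy satisfies the hypothesis of (6). Its loss is at most $L^*+O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

**Corollary 3.8.** *The same accuracy and running time are attainable in each of the following settings.*

*(a) The principal designs the classifier as well, and competes with all policies satisfying $A_0+A_1\le1$.*

*(b) All $\gamma_i$ equal an unknown $\gamma\in[1/\Lambda,\Lambda]$, and the principal may try rules on $C_\varepsilon$ strategic agents whose labels are later revealed.*

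*Proof.* For (a), omit $G_f$ and let $V(F)$ be the $L^2$ distance from $(F_0,F_1)$ to the triangle $\{A_0,A_1\ge0,\ A_0+A_1\le1\}$. The operator $U$ preserves this constraint. In Step 4, project $(F_0^\diamond,F_1^\diamond)$ pointwise onto the triangle. This moves it by $O(\delta)$ in $L^2$, so (6) applies.

For (b), the algorithm uses $\gamma$ only to compute $\bar L$. Run Step 4 on every candidate that passes the test, with the failure probability reduced accordingly. Deploy each of the resulting $C_\varepsilon$ rules and keep the one with the least empirical loss. ∎

## 4 Case Study: Linear Classifiers

Let $f(v)=\mathbf 1\{\langle\omega,v\rangle\ge\omega_0\}$, with $\omega=0$ allowed, and put $\gamma=\min_i\gamma_i$. An agent moves at most $1/\sqrt\gamma$, so $\gamma\sigma^2$ compares the noise with the agent's reach.

### 4.1 Costly Manipulation

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, if $\gamma\sigma^2\ge C_0$ and $f$ is a given linear classifier, the running time in Theorem 3.1 can be reduced to $C_\varepsilon d^{O(\log^4(1/\varepsilon))}$.*

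In this regime agents make small adjustments that depend analytically on their features. The outcome of any rule is then very close to a polynomial of low degree.

### 4.2 Cheap Manipulation

A *statistical query* with tolerance $\zeta$ returns $\mathbb E_{\mathcal D}\,\psi(x,y)$ to within $\zeta$, for a function $|\psi|\le1$ chosen by the algorithm. Our algorithm uses $\mathcal D$ only in Step 1. After truncating the statistics used there, it needs $d^{O(k)}$ queries of tolerance $d^{-O(k)}$, where $k=\tilde O(\varepsilon^{-2})$.

**Theorem 4.2.** *Let $\sigma_i=\sigma$ and $\gamma_i=\gamma$ for all $i$, with $\gamma\sigma^2<(8\pi e)^{-1/2}\approx0.121$. Let $x\sim\mu$, let $l$ be the zero-one loss, and let $c=1/2$ and $f\equiv1$. There is $c_0=c_0(\gamma,\sigma)>0$ such that the following holds for all small $\varepsilon$ and all $d$ large in terms of $\varepsilon$.*

*Any statistical query algorithm that attains loss at most $L^*+\varepsilon$ with probability $2/3$, for every conditional law of $y$, either makes at least $e^{c_0\sqrt d}$ queries or uses a tolerance below $d^{-c_0/\varepsilon^2}$. This remains true if it may output any policy.*

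When manipulation is cheap, a threshold rule creates a marginal agent who is indifferent between a small adjustment and a long move. The acceptance probability jumps at that agent. Gaming thus restores the sharp boundary that the noise had blurred, and with it the difficulty of learning halfspaces agnostically.

### 4.3 Comparing Samples and Computation

**Proposition 4.3.** *Under Assumption 2.1, for any $f$, a principal with unlimited computation attains loss at most $L^*+\varepsilon$ with probability $0.9$ from $C_\varepsilon d^{O(\log(1/\varepsilon))}$ samples.*

*Proof.* Let $\delta=\varepsilon^2$. As $r$ varies, $(SA_0,SA_1)$ ranges over a subset of a ball of radius $\sqrt2$ in dimension at most $2(d+1)^{k_0}$. Choose rules that form a $\delta$-net of this set. The logarithm of their number is $d^{O(\log(1/\varepsilon))}$. By (2) and Corollary 3.3(a), one of them has loss at most $L^*+O(\varepsilon)$.

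For each rule, Corollary 3.3(c) and (2) give $L=c+\sum_j\langle w_j,Ta_j\rangle+O(\varepsilon)$. The $j$th summand is the mean of $(l(j,y)-c)(U_R^{-1}Ta_j)(v)$, which has variance at most $C^k$. Estimate these means by medians of means and take a union bound. ∎

## 5 Conclusion

With Gaussian features and noisy measurements, optimal abstention against strategic agents reduces, up to any fixed error, to a game whose dimension does not depend on the number of features. This gives a polynomial-time approximation scheme against all measurable rules. Its exponent is essentially optimal for statistical query algorithms, and for linear classifiers it drops sharply when manipulation is costly.

The factor $C_\varepsilon$ comes from a regularity lemma. It is computable but enormous, so the result settles the dependence on dimension without giving a practical method. Natural next steps are to reduce this factor, to locate the exact boundary between Theorems 4.1 and 4.2, and to treat feature, noise and cost matrices that cannot be diagonalized together.

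## A Supplementaries of Section 3

### A.1 Local Estimates

We use the Maurey–Pisier rotation [20]. For each $\theta$, the vectors $x_\theta$ and $\partial_\theta x_\theta$ are independent standard Gaussians, and the process $(x_\theta)$ is stationary. Write
$$G^\sharp(x)=\sup_{\|h\|\le2\sqrt\Lambda}|G(x+h)|.$$

**Lemma A.1.** *(i) $\|(U_RG)^\sharp\|_2\le C\|G\|_*$ for $G\in L^2$, and $\|G^\sharp\|_2\le C\kappa^{-\deg G}\|G\|_2$ for polynomials $G$.*

*(ii) If $q=U_RG$ with $0\le G\le1$, then $\|\nabla q\|\le1/\tau$ and $\|\nabla^2q\|_F\le\sqrt2/\tau^2$ everywhere.*

*(iii) For such $q$ and $i\in\{1,2\}$, the variable $M_i(\theta)=\sup_{\|h\|\le2\sqrt\Lambda}|\partial_\theta^iq(x_\theta+h)|$ has mean at most $C$.*

*Proof.* For $B\in L^2$, let $\Psi_B(x)$ be the function $\xi\mapsto B(\kappa(x+\tau\xi))$. Then $\mathbb E\|\Psi_B(x)\|_2^2=\|B\|_2^2$. Put $e_\eta(\xi)=\exp(\langle\eta,\xi\rangle-\langle\eta,\eta\rangle/2)$. A Gaussian change of measure gives
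$$U_\kappa B(x+h)=\langle\Psi_B(x),e_{h/\tau}\rangle,\qquad\|e_\eta\|_2=e^{\|\eta\|^2/2}. \tag{7}$$
By Cauchy–Schwarz, $\|(U_\kappa B)^\sharp\|_2\le C\|B\|_2$. Taking $B=U_{R/\kappa}G$ and $B=U_\kappa^{-1}G$ proves (i).

For the other parts, let $B=U_{R/\kappa}G$. Then $q=U_\kappa B$, $0\le B\le1$ and $\|B^{=s}\|_2\le\lambda^s$. Differentiating (7) at $h=0$ gives
$$\nabla q(x)=\tau^{-1}\mathbb E_\xi[\Psi_B(x)\,\xi],\qquad\nabla^2q(x)=\tau^{-2}\mathbb E_\xi[\Psi_B(x)(\xi\xi^\top-I)].$$
Bessel's inequality now gives (ii).

For (iii), $\Psi_s(\theta):=\Psi_{B^{=s}}(x_\theta)$ is an $L^2$-valued trigonometric polynomial of degree at most $s$. Parseval's identity in $\theta$ and stationarity give
$$\mathbb E\|\partial_\theta^i\Psi_s(\theta)\|_2^2\le s^{2i}\lambda^{2s}.$$
By (7), $\mathbb EM_i(\theta)\le C\sum_ss^i\lambda^s\le C$. Termwise differentiation is valid because $U_\kappa$ turns $L^2$ convergence into locally uniform convergence of all derivatives. ∎

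### A.2 Proof of Theorem 3.2

Write $q=q_1$.

(a) Take $g$ independent of $(x,h')$, and put $D=\nabla q(x+h(x))$ and $D'=\nabla q(x+h')$. The agent at $x_\theta$ may use either displacement. Taylor's formula in $\theta$ therefore gives
$$u(x_\theta)\ge u(x)-\Delta+\theta\max\{\langle D,g\rangle,\langle D',g\rangle\}-\int_0^\theta(\theta-s)M_2(s)\,ds.$$
The mean of the maximum over $g$ is $\|D-D'\|/\sqrt{2\pi}$. Since $\mathbb Eu(x_\theta)=\mathbb Eu(x)$,
$$\theta\,\mathbb E\|D-D'\|\le C(\mathbb E\Delta+\theta^2)\qquad\text{for all }\theta>0.$$
Thus $\mathbb E\|D-D'\|\le C\sqrt{\mathbb E\Delta}$.

The first-order condition gives $D=2\Gamma h(x)$. The agent's objective has a $C$-Lipschitz gradient, and a gradient step from $h'$ can gain at most $\Delta$. Hence $\|D'-2\Gamma h'\|^2\le C\Delta$. Combining these facts with $\Gamma\succeq I/\Lambda$ proves (a).

(b) Put $\phi_h(x)=q(x+h)-\|h\|_\Gamma^2$. For a finite subset $H$ of the ball of radius $2\sqrt\Lambda$ and a number $N>0$, let
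$$\tilde u=N^{-1}\log\sum_{h\in H}e^{N\phi_h}.$$
Let $\varpi_h(x)$ be the probability weights proportional to $e^{N\phi_h(x)}$. Then
$$\nabla\tilde u=\sum_h\varpi_h\nabla\phi_h,\qquad\nabla^2\tilde u=\sum_h\varpi_h\nabla^2\phi_h+Z,\qquad Z=N\,\mathrm{Cov}_\varpi(\nabla\phi_h)\succeq0.$$

Let $\mathcal L=\sum_i(\partial_i^2-x_i\partial_i)$. We have $\mathcal L\tilde u=\sum_h\varpi_h\mathcal L\phi_h+\operatorname{tr}Z$, and $\mathbb E\mathcal L\tilde u=0$ by Gaussian integration by parts. Moreover
$$\mathcal L\phi_h(x)=\mathbb E_g\,\partial_\theta^2q(x_\theta+h)\big|_{\theta=0}.$$
It follows that $\mathbb E\|Z\|_F\le\mathbb E\operatorname{tr}Z\le\mathbb EM_2(0)\le C$. With Lemma A.1(ii), this gives $\mathbb E\|\nabla^2\tilde u\|_F\le C$, uniformly in $H$ and $N$. Therefore
$$\mathbb E\|\nabla\tilde u(x_\theta)-\nabla\tilde u(x)\|\le\int_0^\theta\mathbb E\|\nabla^2\tilde u(x_s)\,\partial_sx_s\|\,ds\le C\theta.$$

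Let $H$ increase to a dense set, with $N^{-1}\log|H|\to0$. Then $\tilde u\to u$ pointwise. The functions $\tilde u+C\|x\|^2$ are convex, so $\nabla\tilde u\to\nabla u$ wherever $u$ is differentiable, which is almost everywhere. At such a point, $\nabla u(x)=2\Gamma h(x)$, because $x'\mapsto q(x+h(x))-\|x+h(x)-x'\|_\Gamma^2$ touches $u$ from below at $x$.

Fatou's lemma gives $\mathbb E\|h(x_\theta)-h(x)\|\le C\theta$. Finally,
$$|a_j(x_\theta)-a_j(x)|\le\tau^{-1}\|h(x_\theta)-h(x)\|+\int_0^\theta M_1(s)\,ds,$$
where $M_1$ is formed from $q_j$. Taking expectations proves (b). ∎

### A.3 Proof of Corollary 3.3

(a) The best response $h'$ to $A'$ has regret at most $2(q_1-q_1')^\sharp(x)$ under $A$. Also
$$|a_j-a_j'|\le\tau^{-1}\|h-h'\|+(q_j-q_j')^\sharp.$$
Apply Lemma A.1(i), Theorem 3.2(a) and (1).

(b) Let $R'$ be the rounded matrix. The multipliers of $U_{R/\kappa}-U_{R'/\kappa}$ in degree $s$ are at most $s\lambda^{s-1}\delta/\kappa\le C\delta$. By (7), $\|(U_RA_j-U_{R'}A_j)^\sharp\|_2\le C\delta$. Costs change by at most $C\delta$ on the ball of radius $2\sqrt\Lambda$. Now argue as in (a).

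(c) Choose $\theta\le\sqrt{2\delta}$ with $\cos\theta=e^{-\delta}$. Theorem 3.2(b) gives $\|a_j-Ua_j\|_1\le C\sqrt\delta$. The claim follows because $|w_j|\le\Lambda$ and $U$ is self-adjoint. ∎

### A.4 Proof of Lemma 3.4

Split the inputs into their boundedly many typed components and rescale them. It suffices to treat a list of typed polynomials of positive degree and norm at most one, at an arbitrary precision $\zeta\in(0,1)$. The Wick algebra generated by a system is spanned by typed elements. An approximant from this algebra can therefore be projected onto the type of its target without leaving the algebra.

Let $s$ bound the combined length of the system and the list. We induct lexicographically on the pair (largest degree in the list, number of list members of that degree), for all $s$ and $\zeta$ at once. The empty list is trivial. Let $M^-(s,\zeta)$ bound the final size over all lists with a smaller pair. This is finite, since only finitely many pairs occur for a given $s$.

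Set $J_0=0$ and $\eta_{-1}=1$. For $i\ge0$, define
$$\zeta_i=\frac{\zeta}{12\cdot2^k}\Big(1+\frac{2^k}{\eta_{i-1}}\Big)^{-J_i},\qquad\eta_i=\min\Big\{\eta_{i-1},\ \frac\zeta4\,\beta\big(M^-(s+2J_i,\zeta_i)\big)\Big\},$$
and $J_{i+1}=J_i+\lceil4^k/\eta_i^2\rceil$.

Take a list member $W$ of largest degree, and let $E_0$ be the span of the system. We obtain $E_{i+1}$ from $E_i$ as follows. While the component of $W$ orthogonal to the current space is not $\eta_i$-regular, add to the space a product $p'\diamond p''$ that witnesses this. The component always has the type of $W$. Each addition lowers its squared norm by at least $\eta_i^2/4^k$. Hence $E_i$ is spanned by the system and at most $J_i$ products.

Let $W_i$ be the projection of $W$ onto $E_i$. The increments $W_{i+1}-W_i$ are orthogonal, so $\|W_{i+1}-W_i\|_2\le\zeta/4$ for some $i\le16/\zeta^2$. Fix the first such $i$, and put $e=W-W_{i+1}$.

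If $\|e\|_2>\zeta/4$, append $e/\|e\|_2$ to the system. It is orthogonal to the old members and is $(4\eta_i/\zeta)$-regular. In either case, replace $W$ in the list by the factors of the products in $E_i$, and recurse with precision $\zeta_i$. The final size satisfies $n\le M^-(s+2J_i,\zeta_i)$, so the appended member is $\beta(n)$-regular.

It remains to approximate $W_i$. Each product in $E_i$ has norm at most $2^k$ and lies at distance at least $\eta_{i-1}$ from the space preceding it. By back substitution, the coefficients of these products in $W_i$ have absolute sum at most $(1+2^k/\eta_{i-1})^{J_i}$. Replacing both factors by their approximants changes a product by at most $3\cdot2^k\zeta_i$. Thus $W_i$ is within $\zeta/4$ of the final algebra, and $W$ is within $3\zeta/4$.

Finding a witness is a top singular vector problem for matrices with $d^{O(k')}$ rows and columns. A factor-two approximation by the power method suffices, after adjusting the constants above. The final approximants are found by least squares. ∎

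### A.5 Proof of Theorem 3.5

Let the system be $\beta$-regular, with $\beta\le1$. In this proof $O'(\cdot)$ hides computable constants depending on $n,\delta,\Lambda$. We choose $\beta$ small in terms of these at the end. Write $\nabla_b$ for the gradient in block $b$.

We use three standard facts [17, 18].

- *Hypercontractivity.* For polynomials of bounded degree, the Gaussian $L^s$ norms with $2\le s<\infty$ are equivalent, with constants independent of the dimension.
- *The product formula.* A polynomial of pure Hermite degree $s$ is $I_s(X)$ for a symmetric tensor $X$, with $\|I_s(X)\|_2^2=s!\|X\|_F^2$. Moreover
$$I_s(X)I_{s'}(X')=\sum_i i!\binom si\binom{s'}iI_{s+s'-2i}(X\otimes_iX'),$$
where $\otimes_i$ contracts $i$ indices. The term $i=0$ is the Wick product.
- *Normal approximation.* Orthonormal polynomials $p_1,\dots,p_n$ of pure positive degrees can be coupled with a standard Gaussian $t$ so that
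$$\mathbb E\|P(x)-t\|\le C_n\max_{i,j}\big\|\langle\nabla p_i,\nabla p_j\rangle/\deg p_j-\mathbf 1_{i=j}\big\|_2,$$
with an explicit constant $C_n$.

**Step 1: the gradients are nearly orthogonal.** We claim that
$$\big\|\langle\nabla_bp_i,\nabla_bp_j\rangle-\alpha_{ib}\mathbf 1_{i=j}\big\|_2=O'(\beta). \tag{8}$$
Decomposing into types and using Cauchy–Schwarz extends the regularity bound to all $p',p''$ of pure positive degree. Hence every flattening of the tensor of $p_i$, with at least one index on each side, has operator norm at most $\beta$.

Expand $\langle\nabla_bp_i,\nabla_bp_j\rangle$ by the product formula. Each term contracts the two tensors along at least one index, with one contracted index restricted to block $b$. In a nonconstant term, one of the tensors also keeps a free index. That contraction is a matrix product in which one factor has operator norm at most $\beta$, so its Frobenius norm is at most $\beta$.

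The constant term is $\langle p_i,-\mathcal L_bp_j\rangle$, where $\mathcal L_b=\sum_{s\in b}(\partial_s^2-x_s\partial_s)$. This operator acts on type $\alpha$ as multiplication by $-\alpha_b$. This proves (8).

**Step 2: ordinary and Wick substitution nearly agree.** Let $\alpha=\sum_i\nu_i\alpha_i$, with $|\alpha|\le k$. The chain rule, (8) and hypercontractivity give, in $L^2$,
$$\mathcal L_b(\mathrm{He}_\nu\circ P)=\sum_i\alpha_{ib}\big[(\partial_i^2-t_i\partial_i)\mathrm{He}_\nu\big]\circ P+O'(\beta)=-\alpha_b\,\mathrm{He}_\nu\circ P+O'(\beta).$$
Distinct types differ by at least one in some block. So $\mathrm{He}_\nu\circ P$ is within $O'(\beta)$ of its component of type $\alpha$. That component is its part of top degree, namely $\mathrm{He}_\nu^\diamond$. By linearity,
$$\|F\circ P-F^\diamond\|_2=O'(\beta)\|F\|_2\qquad(F\in\mathcal P). \tag{9}$$

By (8) and normal approximation, there is a coupling with $\mathbb E\|P(x)-t\|=O'(\beta)$. Both vectors have moments $O'(1)$ of every fixed order. The square of the supremum below is at most $\|F\|_2^2\|P(x)-t\|^{1/2}$ times a fixed polynomial in $\|P(x)\|$ and $\|t\|$. Cauchy–Schwarz therefore gives
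$$\Big\|\sup_{\|\bar h\|_{\bar\Gamma}^2\le2}|F(P(x)+\bar h)-F(t+\bar h)|\Big\|_2=O'(\beta^{1/4})\|F\|_2. \tag{10}$$
For small $\beta$, equations (9) and (10) prove (a).

**Step 3: the two games have nearly equal rewards.** Wick monomials are typed, so (3) gives $U_RF_j^\diamond=\bar q_j^\diamond$ exactly. Hence
$$q_j-\bar q_j\circ P=U_R(A_j-F_j^\diamond)+(\bar q_j^\diamond-\bar q_j\circ P).$$
Let $\mathcal E_j$ be the sum of $(q_j-\bar q_j\circ P)^\sharp(x)$ and the supremum in (10) for $F=\bar q_j$. Lemma A.1(i), (9) and (10) give $\mathbb E\mathcal E_j\le C\delta'+O'(\beta^{1/4})$. For small $\beta$, the last term is at most $\delta$.

Whenever $\|h\|_\Gamma\le2$ and $\bar h=P(x+h)-P(x)$ satisfies $\|\bar h\|_{\bar\Gamma}^2\le2$, we have
$$|q_j(x+h)-\bar q_j(t+\bar h)|\le\mathcal E_j. \tag{11}$$

**Step 4: they have nearly equal costs.** Let $J(z)$ be the Jacobian of $P$. By (3) and (8), the entries of
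$$\bar\Gamma^{1/2}J\Gamma^{-1}J^\top\bar\Gamma^{1/2}-I$$
are polynomials of degree at most $2k$ and norm $O'(\beta)$. Call $x$ *good* if this matrix has operator norm at most $\delta$ throughout the set $\|z-x\|_\Gamma\le2$. By Lemma A.1(i) and Markov's inequality, $x$ is good with probability at least $1-\delta$ when $\beta$ is small.

Let $x$ be good. Integrating along a segment shows that $h^\circ=P(x+h(x))-P(x)$ satisfies
$$\|h^\circ\|_{\bar\Gamma}^2\le(1+\delta)\|h(x)\|_\Gamma^2\le\|h(x)\|_\Gamma^2+\delta\le2.$$
Conversely, put $\bar h=\bar h(t)$ and solve
$$\dot z=\Gamma^{-1}J^\top(J\Gamma^{-1}J^\top)^{-1}\bar h,\qquad z(0)=x.$$
The speed satisfies $\|\dot z\|_\Gamma^2\le\|\bar h\|_{\bar\Gamma}^2/(1-\delta)<4$, so the solution stays in the set above until time one. Since $J\dot z=\bar h$, the displacement $h'=z(1)-x$ satisfies
$$P(x+h')-P(x)=\bar h,\qquad\|h'\|_\Gamma^2\le\|\bar h\|_{\bar\Gamma}^2+4\delta.$$
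When $x$ is not good, set $h'=h(x)$.

**Step 5: they have nearly equal outcomes.** For good $x$, (11) and the choice of $\bar h(t)$ give
$$\begin{aligned}q_1(x+h')-\|h'\|_\Gamma^2&\ge\bar q_1(t+\bar h)-\|\bar h\|_{\bar\Gamma}^2-\mathcal E_1-4\delta\\&\ge\bar q_1(t+h^\circ)-\|h^\circ\|_{\bar\Gamma}^2-\mathcal E_1-5\delta\\&\ge u(x)-2\mathcal E_1-6\delta.\end{aligned}$$
By Theorem 3.2(a), $\mathbb E\|h'-h(x)\|\le C\sqrt{\delta'}$. For good $x$, (11) also gives
$$|a_j(x)-\bar a_j(t)|\le\tau^{-1}\|h'-h(x)\|+\mathcal E_j.$$
The other $x$ contribute at most $\delta$. This proves (b) for $\delta'\le1$, and (b) is trivial otherwise. Let $\beta_0(n)$ be small enough for all the steps and all sizes up to $n$. ∎

### A.6 Proof of Lemma 3.6

(a) The condition on degree-one types follows from orthonormality. Let $p$ be a new member of type $\alpha$, with $|\alpha|\ge2$ and $\alpha_b\ge1$. The operator $\partial_i$ is adjoint to Wick multiplication by $x_i$, so regularity gives $\|\partial_ip\|_2\le\beta_1(n)$. Since $\sum_{i\in b}\|\partial_ip\|_2^2=\alpha_b\ge1$, block $b$ has at least $\beta_1(n)^{-2}=nQ(n)$ coordinates.

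(b) For degree one, extend the existing orthonormal set within each block. For a type $\alpha$ of higher degree, write $Q=Q(n)$ and choose $nQ$ normalized Hermite monomials $H_s$ of that type on disjoint sets of variables. Divide them into $n$ groups of size $Q$, and take the normalized sum of each group.

The span of these $n$ orthonormal sums contains at least $n-m$ orthonormal vectors orthogonal to the given system. Each has the form $p=\sum_sc_sH_s$ with $|c_s|\le Q^{-1/2}$.

Let $p',p''$ be typed unit polynomials with positive degrees summing to $|\alpha|$. Let $p_s'$ and $p_s''$ consist of their Hermite terms that use only the variables of $H_s$. These parts are orthogonal for different $s$. Hence
$$|\langle p,p'\diamond p''\rangle|\le Q^{-1/2}\sum_s|\langle H_s,p_s'\diamond p_s''\rangle|\le2^kQ^{-1/2}\sum_s\|p_s'\|_2\|p_s''\|_2\le\beta_0(n).$$
Polynomials of different types are orthogonal, so each type can be handled separately. ∎

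### A.7 Proof of Lemma 3.7

Let $\varphi=S\psi$. By (2), $\|U\varphi-\varphi\|_1\le C\delta\|\psi\|_2$. Jensen's inequality gives
$$U(\varphi_+)\ge(U\varphi)_+\ge\varphi_+-|U\varphi-\varphi|.$$
Since $U(\varphi_+)$ and $\varphi_+$ have equal means, $\|U(\varphi_+)-\varphi_+\|_1\le C\delta\|\psi\|_2$. Clipping $Y$ to $[0,Uf_j]$ moves it by $O(\delta)$ in $L^2$. Therefore
$$\langle Y,\varphi\rangle\le\langle Uf_j,\varphi_+\rangle+C\delta\|\psi\|_2\le\langle f_j,\varphi_+\rangle+C\delta\|\psi\|_2. \tag{12}$$

We now use Blackwell's approachability iteration [3]. Start with $\psi_0=0$. In round $i$, put $\varphi_i=S\psi_{i-1}$. By sampling, compute a polynomial $e_i$ within $\delta$ of $S(Y-f_j\mathbf 1\{\varphi_i>0\})$, and set $\psi_i=\psi_{i-1}+e_i$.

By (12), $\langle\psi_{i-1},e_i\rangle\le C\delta\|\psi_{i-1}\|_2$. Also $\|e_i\|_2\le C$. Thus
$$\|\psi_i\|_2^2\le(\|\psi_{i-1}\|_2+C\delta)^2+C^2,$$
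and induction gives $\|\psi_N\|_2\le C\delta N+C\sqrt N$. Divide by $N$ and apply the last inequality in (2). ∎

## B Supplementaries of Section 4

### B.1 Proof of Theorem 4.1

We first show that every policy satisfies
$$\|a_j-\Pi_{k_1}a_j\|_2=O(\varepsilon)\qquad\text{for some }k_1=O(\log^4(1/\varepsilon)). \tag{13}$$

Fix $j$. Take $B=U_{R/\kappa}A_j$ and $\Psi_s$ as in Lemma A.1, and put $\Psi^{(j)}(\theta)=\Psi_B(x_\theta)=\sum_s\Psi_s(\theta)$. Let $N_s^2$ be the average of $\|\Psi_s(\theta)\|_2^2$ over the circle, so that $\mathbb EN_s\le\lambda^s$.

Put $b_0=\frac12\log(1/\lambda)$. On the strip $|\operatorname{Im}\theta|\le b_0$, the series is dominated by
$$Z=\sum_s\sqrt{2s+1}\,e^{b_0s}N_s,\qquad\mathbb EZ\le C.$$
So $\Psi^{(j)}$ almost surely extends holomorphically to this strip. It has norm at most one on the real axis. By Markov's inequality and the three-lines theorem, with probability $1-\varepsilon^2$ both $\Psi^{(0)}$ and $\Psi^{(1)}$ have norm at most $2$ on the strip
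$$|\operatorname{Im}\theta|\le b_1:=\frac1{C\log(1/\varepsilon)}.$$

Work on this event. By (7), the first-order condition for $\eta=h(x_\theta)/\tau$ reads
$$\eta=(\sigma^2\Gamma)^{-1}\nabla_\eta\langle\Psi^{(1)}(\theta),e_\eta\rangle. \tag{14}$$
Extend the pairings bilinearly to complex arguments. The formula for $\|e_\eta\|_2$ in (7) remains true. The pairing in (14) is then at most $2e^2$ in modulus for $\|\eta\|\le2$. Cauchy's estimates bound its gradient, and the operator norm of its Hessian, by absolute constants for $\|\eta\|\le1$.

If $C_0$ is large, the right side of (14) is therefore a $\frac12$-contraction of the complex unit ball. Its fixed point $\eta(\theta)$ is a uniform limit of holomorphic iterates, so it is holomorphic. For real $\theta$, Lemma A.1(ii) gives $\|h(x_\theta)/\tau\|\le1/(\gamma\sigma^2)\le1$, so the best response is this fixed point.

Consequently $a_j(x_\theta)=\langle\Psi^{(j)}(\theta),e_{\eta(\theta)}\rangle$ extends to a periodic holomorphic function bounded by $2\sqrt e$ on the strip. Its squared Fourier mass at frequencies exceeding $m$ in modulus is $O(e^{-2b_1m}/b_1)$. This is at most $\varepsilon^2$ for some $m=O(\log^2(1/\varepsilon))$. Off the event the mass is at most one, so its expectation is at most $2\varepsilon^2$.

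On the other hand,
$$\mathbb E[a_j(x)a_j(x_\theta)]=\sum_s\|a_j^{=s}\|_2^2\cos^s\theta.$$
The same expectation therefore equals $\sum_s\|a_j^{=s}\|_2^2\Pr(|X_s|>m)$, where $X_s$ is a sum of $s$ independent signs. This probability is at least $1/2$ for $s\ge4(2m+1)^2$, which proves (13). The argument applies equally to the rounded game.

Now run the algorithm with $\delta=\varepsilon^4$. We may assume $\varepsilon$ is small enough that $k_1\le k$. Make two changes.

- In Step 1, estimate only $\Pi_{k_1}w_0$ and $\Pi_{k_1}w_1$.
- In Step 2, start from the system formed by the normalized nonzero block components of $\langle\omega,\cdot\rangle$. Each Hermite component of $f$ is an explicit multiple of a Wick power of $\langle\omega,\cdot\rangle$. So $Tf=G_f^\diamond$ for an explicit $G_f$, and we never expand it in $d$ variables.

Equation (5) is unchanged. For (6), use (13) in place of Corollary 3.3(c), and then Cauchy–Schwarz with
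$$\|G_j(t)-\Pi_{k_1}w_j(x)\|_2=O(\delta),\qquad\|a_j(x)-\bar a_j(t)\|_2=O(\delta^{1/4})=O(\varepsilon).$$
Step 2 takes time $C_\varepsilon d^{O(k_1)}$. Step 4 needs only the terms of $F_j^\diamond$ of degree at most $k_0=O(\log(1/\varepsilon))$. The rest of the proof of Theorem 3.1 applies as written. ∎

### B.2 Proof of Theorem 4.2

**A threshold creates a jump.** In one dimension, the rule $\mathbf 1\{v\ge0\}$ has $q_1(z)=\Phi(z/\sigma)$, where $\Phi$ is the Gaussian distribution function. Agent $t$ maximizes $2\gamma tz-\chi(z)$, where $\chi(z)=\gamma z^2-\Phi(z/\sigma)$.

We have $\max\Phi''=(2\pi e)^{-1/2}>2\gamma\sigma^2$, and $\Phi''$ is unimodal where it is positive. Hence $\chi''$ is negative on a bounded interval $(z_1,z_2)$ and positive outside its closure. No maximizer lies in $(z_1,z_2)$. Neither endpoint is a maximizer, because $\chi'$ has a strict local extremum there.

The maximizer $\hat z(t)$ is nondecreasing and lies within $1/\sqrt\gamma$ of $t$. It therefore jumps over $[z_1,z_2]$ at a single point $t_0$. Its one-sided limits $z_-$ and $z_+$ are maximizers at $t_0$, so $z_-<z_1<z_2<z_+$. Outside $(z_-,z_+)$, the function $\chi''$ is bounded below by a positive constant. Since $\chi'(\hat z(t))=2\gamma t$, the map $\hat z$ is Lipschitz on each side of $t_0$.

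Translate the threshold so that $t_0=0$. The acceptance probability becomes, almost everywhere,
$$a(t)=J\operatorname{sign}(t)+b(t),$$
with $J>0$ and $b$ Lipschitz.

**Hard labels.** Every polynomial of degree at most $s$ is at $L^1(\mu)$ distance $\Omega(s^{-1/2})$ from the sign function [11, 8]. Since $\sum_ii\|b^{=i}\|_2^2=\|b'\|_2^2<\infty$, we have $\|b-\Pi_sb\|_2=o(s^{-1/2})$. Thus, for large $s$, the function $a$ is at $L^1$ distance at least $c_1s^{-1/2}$ from these polynomials, where $c_1=c_1(\gamma,\sigma)>0$.

Take $s=\lfloor(c_1/4\varepsilon)^2\rfloor$. By Hahn–Banach there is $W:\mathbb R\to[-1,1]$ with $\Pi_sW=0$ and $\langle W,a\rangle\ge4\varepsilon$. For a unit vector $e$, let $\mathcal D_e$ have
$$\mathbb E[2y-1\mid x]=W_e(x):=W(\langle e,x\rangle).$$
Under $\mathcal D_e$, every policy has loss
$$L=\tfrac12+\tfrac12\langle W_e,a_0-a_1\rangle. \tag{15}$$
Against the translated threshold in direction $e$, agents move only along $e$. Hence $L^*\le\frac12-2\varepsilon$.

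**Counting queries.** We finish with the standard correlation argument [22]. For large $d$, a random choice gives $\lfloor e^{\sqrt d/5}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in modulus. For two of them, the Hermite expansion gives $|\langle W_e,W_{e'}\rangle|\le d^{-s/4}$.

Put $\zeta=2d^{-s/8}$. Suppose $\|\psi\|_2\le1$ and $|\langle\psi,W_e\rangle|>\zeta$ for $N$ of the vectors. Summing with signs and using Cauchy–Schwarz gives
$$N^2\zeta^2\le N+N^2d^{-s/4},$$
so $N\le d^{s/4}$.

Fix the algorithm's random choices, and answer every query as if $y$ were a fair coin independent of $x$. For a query $\psi$, the error of this answer under $\mathcal D_e$ is $\frac12\langle\psi(\cdot,1)-\psi(\cdot,0),W_e\rangle$. If the tolerance is at least $\zeta$, the answer is valid for all but $d^{s/4}$ vectors. By (15), the final policy has loss at least $\frac12-\zeta$ for all but $d^{s/4}$ vectors.

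Choose $c_0<1/5$ small enough that $d^{-c_0/\varepsilon^2}\ge\zeta$ for large $d$. Suppose the algorithm makes fewer than $e^{c_0\sqrt d}$ queries, each with tolerance at least $d^{-c_0/\varepsilon^2}$. The exceptional vectors then form a vanishing fraction of the family. For large $d$ we also have $\zeta<\varepsilon$, so the loss exceeds $L^*+\varepsilon$ for every other vector. Averaging over the algorithm's random choices gives a vector $e$ on which it fails with probability greater than $1/3$. ∎
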